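# A Short Proof of the Rate of Convergence for $L_1$-Quantization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $\mu$ be a distribution on a Banach space satisfying a transportation inequality. First, we give a short proof of Laloë's deviation inequality and rate of convergence for empirically optimal $L_1$-quantizers, with explicit constants. The proof applies one classical concentration inequality to the distances from the empirical measure to the points of a net. Second, we show that one constant of the rate can be chosen independently of the accuracy under a tail estimate used in the original proof, and that such a choice may be impossible without it.

**Key words:** quantization, clustering, Wasserstein distance, transportation inequality, Banach space.

**Mathematics Subject Classification:** 62H30, 60E15.

## 1. INTRODUCTION

A natural way to divide data into $k$ groups is to choose $k$ centers and attach each observation to the nearest one. In $L_1$-quantization, the centers minimize the average distance from an observation to its center. The statistical question is how well centers computed from $n$ observations perform for the underlying distribution $\mu$.

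Pollard [17] related this kind of question to the Wasserstein distance between $\mu$ and the empirical measure $\mu_n$. Biau *et al.* [1] obtained rates for the quadratic criterion in Hilbert spaces. For the $L_1$ criterion in reflexive Banach spaces, the main result of Laloë [15] is a deviation inequality with the resulting rate of convergence (Theorem 3.3, Corollary 3.1 and Theorem 3.4 there). Both are expressed through the entropy of a set of probability measures. The proof follows Bolley *et al.* [6]. It truncates $\mu$ and $\mu_n$, establishes an approximate transportation inequality for the truncated law, applies a Sanov-type bound on small balls, and tunes the parameters. The same scheme appears in Bolley [5] and, recently, in Junné [14].

The simplest earlier approach we know, and the closest to ours, is that of Boissard [3]. Following Gozlan and Léonard [12], he uses concentration to reduce the problem to the mean of the Wasserstein distance. To bound the mean, he covers the Lipschitz functions on a compact set, extends the functions of the net to the whole space, and controls the remainder by an Orlicz–Hölder inequality. One can also work with partitions of the space (Boissard and Le Gouic [4], Dedecker *et al.* [9]), which gives sharper rates in finite dimension. These methods count functions or points. To reach the statement of [15], they require a further comparison with covering numbers of sets of measures.

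We keep the reduction to the mean, and simplify the estimate of the mean. By convexity, no fixed measure is more than twice as close to $\mu_n$, on average, as $\mu$ is. Yet $\mu_n$ is typically close to some point of a net of measures. Concentration reconciles these two facts only if $\mu_n$ is close to $\mu$. This takes three displayed lines (Section A.2). It needs no truncated law, Sanov bound, net of functions, partition, or comparison of entropies. The ingredients are classical; to our knowledge, their combination is new.

The quantifiers require some care. In Theorem 3.3 and Corollary 3.1 of [15], a constant $R_1$ may depend on the accuracy $\varepsilon$, and we prove these results as stated. Theorem 3.4 of [15] then uses $R_1$ at all accuracies at once. If $R_1$ keeps its dependence on the accuracy, we prove that theorem under the stated assumptions. If $R_1$ is to be a single number, the theorem is false under those assumptions alone. We prove this version under a tail estimate on which the original proof already relies.

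Section 2 sets up the problem. Section 3 states the main results, and Section 4 the counterexample. All proofs are in the Appendix.

## 2. QUANTIZATION IN A BANACH SPACE

### 2.1. General Framework

Throughout, $(\mathcal H,\|\cdot\|)$ is a reflexive and separable Banach space, and $X$ is an $\mathcal H$-valued random variable with law $\mu$ and $\mathbb E\|X\|<\infty$. For a closed set $\Lambda\subset\mathcal H$, we write $d(x,\Lambda)$ for the distance from $x$ to $\Lambda$, and $\mathcal P(\Lambda)$ for the set of Borel probability measures on $\Lambda$ with finite first moment.

A $k$-quantizer is a Borel map $q:\mathcal H\to\mathcal H$ with at most $k$ values, and its distortion is $\mathbb E\|X-q(X)\|$. For given values $\mathbf y=(y_1,\dots,y_k)$, the nearest neighbor rule is best. We therefore identify $q$ with $\mathbf y$ and set, for $\phi\in\mathcal P(\mathcal H)$,
$$D(\phi,q)=\int\min_{i\le k}\|x-y_i\|\,\phi(dx),\qquad D_k^*(\phi)=\inf_qD(\phi,q).$$

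The $L_1$-Wasserstein distance between $\phi,\xi\in\mathcal P(\mathcal H)$ is
$$\rho(\phi,\xi)=\inf_{U\sim\phi,\,V\sim\xi}\mathbb E\|U-V\|=\sup_{f\ 1\text{-Lipschitz}}\Big(\int f\,d\phi-\int f\,d\xi\Big).\tag{2.1}$$
The second equality is the Kantorovich–Rubinstein theorem (Dudley [11], Theorem 11.8.2). In particular,
$$\rho\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\frac1n\sum_{i=1}^n\delta_{x_i'}\Big)\le\frac1n\sum_{i=1}^n\|x_i-x_i'\|.\tag{2.2}$$

### 2.2. Existence of an Optimal Quantizer

The estimator is well defined thanks to the following known result ([15], Theorem 2.1; see also Cuesta and Matrán [8] and Graf *et al.* [13]). We include the standard argument for completeness.

**Theorem 2.1.** *For every $\phi\in\mathcal P(\mathcal H)$, the infimum $D_k^*(\phi)$ is attained.*

## 3. THE EMPIRICALLY OPTIMAL QUANTIZER

### 3.1. Construction

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $\mu_n=\frac1n\sum_i\delta_{X_i}$. Let $q_n^*$ be any minimizer of $D(\mu_n,\cdot)$, chosen measurably. The integrand defining $D$ is 1-Lipschitz, so $|D(\mu,q)-D(\mu_n,q)|\le\rho(\mu,\mu_n)$ for all $q$. Using this twice gives the usual inequality
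$$D(\mu,q_n^*)-D_k^*(\mu)\le2\rho(\mu,\mu_n).\tag{3.1}$$

### 3.2. Rate of Convergence

Let $H(\xi\mid\mu)=\int\log(d\xi/d\mu)\,d\xi$ be the Kullback information, equal to $+\infty$ unless $\xi\ll\mu$. The assumptions of [15] are the following.

**A1:** For some $\lambda>0$ and all $\xi\in\mathcal P(\mathcal H)$, we have $\rho(\mu,\xi)\le\sqrt{2H(\xi\mid\mu)/\lambda}$.

**A2:** Almost surely, $X$ belongs to a Banach space $(\mathcal G,\|\cdot\|_{\mathcal G})$ which is compactly embedded in $\mathcal H$.

For a nonempty compact set $\Lambda\subset\mathcal H$, let $\mathcal N(r,\Lambda)$ be the least number of closed $\rho$-balls of radius $r$, centered in $\mathcal P(\Lambda)$, that cover $\mathcal P(\Lambda)$. It is finite, as one sees by moving all mass to a finite net of $\Lambda$ and rounding the weights. The main results follow from one estimate.

**Theorem 3.1.** *Under* **A1**, *for every nonempty compact set $\Lambda\subset\mathcal H$, every $r>0$ and every $n\ge1$,*
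$$\mathbb E\rho(\mu,\mu_n)\le2\left(r+\mathbb E\,d(X,\Lambda)+\sqrt{\frac{2\log\mathcal N(r,\Lambda)}{\lambda n}}\right).$$

Under **A2**, let $B_R$ be the closure in $\mathcal H$ of $\{x:\|x\|_{\mathcal G}\le R\}$. This set is compact and, by density, taking the closure does not increase $\mathcal N$. Fix $0<\lambda'<\lambda$ and put
$$\tau(R)=\mathbb E\,d(X,B_R),\qquad\gamma=\frac{1-\sqrt{\lambda'/\lambda}}{12},\qquad K=\frac2{\lambda\gamma^2}.$$
The next statement contains Theorem 3.3 and Corollary 3.1 of [15].

**Theorem 3.2.** *Assume* **A1** *and* **A2**, *and let $\varepsilon>0$. There exists $R_1>0$ such that $R=R_1\max(1,\varepsilon^2,\log(1/\varepsilon^2))^{1/2}$ satisfies $\tau(R)\le\gamma\varepsilon$. For every $R$ with $\tau(R)\le\gamma\varepsilon$ and every $n\ge K\log\mathcal N(\gamma\varepsilon,B_R)/\varepsilon^2$, we have*
$$\mathbb P[\rho(\mu,\mu_n)\ge\varepsilon]\le e^{-(\lambda'/2)n\varepsilon^2}$$
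*and*
$$\mathbb P[D(\mu,q_n^*)-D_k^*(\mu)\ge\varepsilon]\le e^{-(\lambda'/8)n\varepsilon^2}.$$

As in [15], define for $x>0$
$$\mathcal R(x)=R_1\max\big(1,x^2,\log(1/x^2)\big)^{1/2},\qquad\mathcal M(x)=\frac{K\log\mathcal N(\gamma x,B_{\mathcal R(x)})}{x^2}.\tag{3.2}$$
Since $\mathcal M$ may have jumps, we set $\mathcal M^{-1}(n)=\inf\{x>0:\mathcal M(x)\le n\}$. This is at most the ordinary inverse wherever the latter is defined. To remove the dependence of $R_1$ on $x$, we use the following condition.

**A2′:** There exist $a,C>0$ such that $\tau(R)\le Ce^{-aR^2}$ for all $R>0$.

**Theorem 3.3.** *Assume* **A1** *and* **A2**. *In* (3.2), *let $R_1$ be given by Theorem* 3.2 *with $\varepsilon=x$. Then, for all $n,k\ge1$,*
$$\mathbb ED(\mu,q_n^*)-D_k^*(\mu)\le\mathcal M^{-1}(n).$$
*If* **A2′** *holds, the same $R_1$ can be used for all $x>0$, both here and in Theorem* 3.2.

**Remarks:**

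- Theorem 3.4 of [15] has the bound $C_0\max(\mathcal M^{-1}(n),n^{-1/2})$. Here $C_0=1$, the term $n^{-1/2}$ is absent, and $\mathcal M$ need not be invertible.

- The proof in [15] relies on **A2′**. Its inequality (A.1) bounds $\rho(\mu,\mu^R)$, for large $R$, by a multiple of $Re^{-\alpha R^2}$, where $\mu^R$ is carried by $B_R$. By (2.1), $\tau(R)\le\rho(\mu,\mu^R)$, and $\tau$ is bounded, so **A2′** follows. That inequality is not a consequence of **A1** and **A2**, because **A1** controls $\|X\|$ while the truncation is in $\|X\|_{\mathcal G}$.

- Condition **A2′** holds if $\mathbb E\exp(a\|X\|_{\mathcal G}^2)<\infty$ for some $a>0$, since $d(X,B_R)$ is at most a constant times $(\|X\|_{\mathcal G}-R)_+$. Bolley [5] assumes this moment in the case of Hölder norms.

## 4. THE ROLE OF THE TAIL CONDITION

Condition **A2′** cannot simply be removed from the last sentence of Theorem 3.3, even for bounded $X$ and a single center.

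**Theorem 4.1.** *Let $k=1$ and $\varepsilon_m=32^{-m}$. There exist $\mathcal H$, $\mathcal G$ and $\mu$ satisfying* **A1** *and* **A2**, *and integers $n_m\ge\varepsilon_m^{-2}$, with the following properties.*

(i) *For any fixed $K,\gamma,R_1>0$, the function $\mathcal M$ in* (3.2) *is strictly decreasing near $0$, and $\mathcal M(\varepsilon_m)\le n_m$ for all large $m$.*

(ii) *For all $m\ge1$, we have $\rho(\mu,\mu_{n_m})\ge\varepsilon_m$ almost surely, and every empirically optimal quantizer satisfies*
$$\mathbb ED(\mu,q_{n_m}^*)-D_1^*(\mu)\ge16^{-m-3}.$$

With fixed constants, the bound $C_0\max(\mathcal M^{-1}(n_m),n_m^{-1/2})$ is eventually at most $C_032^{-m}$. It therefore fails for every $C_0$.

## 5. CONCLUSION

The deviation inequality and the rate of convergence of [15] both follow from Theorem 3.1, whose proof uses only the convexity of $\rho$ and concentration. The mass outside the compact set enters through the single number $\mathbb E\,d(X,\Lambda)$. This removes the truncation argument, and it shows where a tail assumption in $\mathcal G$ is needed.

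## APPENDIX: PROOFS

### A.1. Proof of Theorem 2.1

Take a minimizing sequence $(\mathbf y^m)$. By reflexivity, we may pass to a subsequence such that, for each $i$, either $y_i^m$ converges weakly to some $y_i$, or $\|y_i^m\|\to\infty$. In the second case put $y_i=0$. In both cases $\|x-y_i\|\le\liminf_m\|x-y_i^m\|$ for all $x$. Taking the minimum over $i$ and applying Fatou's lemma gives $D(\phi,\mathbf y)\le D_k^*(\phi)$. □

### A.2. Proof of Theorem 3.1

The only lemma we need is classical. It goes back to Marton [16] and Bobkov and Götze [2]; see also Djellout *et al.* [10], and [3], [12] for its use with empirical measures.

**Lemma A.1.** *Assume* **A1**. *For $\nu\in\mathcal P(\mathcal H)$ and $t\in\mathbb R$, the variable $Z=\rho(\mu_n,\nu)$ satisfies*
$$\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2/(2\lambda n)}.$$

*Proof.* Let $f$ be bounded and 1-Lipschitz. Let $\xi$ be the probability measure whose density with respect to $\mu$ is proportional to $e^{tf}$, and put $h=H(\xi\mid\mu)$. By the definition of $h$, (2.1) and **A1**,
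$$\log\mathbb Ee^{t(f(X)-\mathbb Ef(X))}=t\int f\,d(\xi-\mu)-h\le|t|\sqrt{2h/\lambda}-h\le\frac{t^2}{2\lambda}.$$
The resulting bound extends to every 1-Lipschitz $f$: apply it to $\max(-b,\min(f,b))$, let $b\to\infty$, and use Fatou's lemma.

Now let $M_i=\mathbb E[Z\mid X_1,\dots,X_i]$. By (2.2) and independence, for fixed $X_1,\dots,X_{i-1}$, the variable $M_i$ is a $(1/n)$-Lipschitz function of $X_i$ with mean $M_{i-1}$. Hence
$$\mathbb E\big[e^{t(M_i-M_{i-1})}\mid X_1,\dots,X_{i-1}\big]\le e^{t^2/(2\lambda n^2)}.$$
Applying this for $i=n,\dots,1$ proves the lemma. □

*Proof of Theorem 3.1.* Put $w=\mathbb E\rho(\mu,\mu_n)$, $\eta=r+\mathbb E\,d(X,\Lambda)$ and $\mathcal N=\mathcal N(r,\Lambda)$. Let $\nu_1,\dots,\nu_{\mathcal N}$ be the centers of a covering of $\mathcal P(\Lambda)$ by balls of radius $r$, and set $Z_j=\rho(\mu_n,\nu_j)$.

First, each $Z_j$ has mean at least $w/2$. Indeed, for every 1-Lipschitz $f$ we have $\int f\,d(\mu-\nu_j)=\mathbb E\int f\,d(\mu_n-\nu_j)\le\mathbb EZ_j$. By the triangle inequality and (2.1),
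$$w\le\rho(\mu,\nu_j)+\mathbb EZ_j\le2\,\mathbb EZ_j.\tag{A.1}$$

Second, moving each $X_i$ to a nearest point of $\Lambda$ turns $\mu_n$ into a measure within $r$ of some $\nu_j$. By (2.2),
$$\min_jZ_j\le r+\frac1n\sum_{i=1}^nd(X_i,\Lambda),\qquad\text{so}\qquad\mathbb E\min_jZ_j\le\eta.\tag{A.2}$$

We compare the two facts as in the usual proof of the sub-Gaussian maximal inequality (Boucheron *et al.* [7], Section 2.5). For $t>0$,
$$e^{-t\eta}\le\mathbb Ee^{-t\min_jZ_j}\le\sum_{j=1}^{\mathcal N}\mathbb Ee^{-tZ_j}\le\mathcal N\exp\Big(-\frac{tw}2+\frac{t^2}{2\lambda n}\Big).\tag{A.3}$$
The first inequality uses (A.2) and Jensen's inequality, and the last uses Lemma A.1 and (A.1). Taking logarithms gives $w/2\le\eta+(\log\mathcal N)/t+t/(2\lambda n)$. The infimum over $t>0$ yields the theorem. □

### A.3. Proof of Theorem 3.2

We have $d(X,B_R)\le\|X\|$ and, almost surely, $d(X,B_R)=0$ for large $R$. By dominated convergence $\tau(R)\to0$, so $R_1$ exists.

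Apply Theorem 3.1 with $\Lambda=B_R$ and $r=\gamma\varepsilon$. By the conditions on $R$ and $n$, each of the three terms in the parentheses is at most $\gamma\varepsilon$. Thus
$$w=\mathbb E\rho(\mu,\mu_n)\le6\gamma\varepsilon.\tag{A.4}$$
For $s\ge\varepsilon/2$, this gives $s-w\ge(1-12\gamma)s=s\sqrt{\lambda'/\lambda}$. Markov's inequality and Lemma A.1, with $\nu=\mu$ and $t=\lambda n(s-w)$, yield
$$\mathbb P[\rho(\mu,\mu_n)\ge s]\le e^{-\lambda n(s-w)^2/2}\le e^{-\lambda'ns^2/2}.$$
Take $s=\varepsilon$ for the first claim. For the second, take $s=\varepsilon/2$ and use (3.1). □

### A.4. Proof of Theorem 3.3

If $\mathcal M(x)\le n$, then (A.4) holds with $\varepsilon=x$. By (3.1),
$$\mathbb ED(\mu,q_n^*)-D_k^*(\mu)\le12\gamma x\le x.$$
Taking the infimum over such $x$ proves the bound.

Now assume **A2′**, and put $L=\max(1,x^2,\log(1/x^2))$. If $aR_1^2\ge1$, then $aR_1^2L\ge(aR_1^2+L)/2\ge aR_1^2/2+\log(1/x)$. Hence
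$$\tau(\mathcal R(x))\le Ce^{-aR_1^2/2}\,x.$$
Once $R_1$ is large enough, this is at most $\gamma x$ for all $x>0$. □

### A.5. Proof of Theorem 4.1

This section is not used in the preceding proofs.

*Construction.* Let $\mathcal G$ be the space of real sequences with $\|x\|_{\mathcal G}=\sum_{j\ge1}2^j|x_j|<\infty$. Its closed balls $B_R$ are compact in $\ell_1$. Write $\mathcal N_1$ for the covering number $\mathcal N$ computed with the $\ell_1$ norm, and choose integers
$$n_m\ge m\,\varepsilon_m^{-2}\big(1+\log\mathcal N_1(\varepsilon_m/m,B_m)\big).$$
Split the positive integers into consecutive blocks $J_m$ of size $n_m^2$. Let $\mathcal H$ be the space of sequences with
$$\|x\|^2=\sum_{m\ge1}\max_{j\in J_m}x_j^2<\infty.$$
As an $\ell_2$-sum of finite-dimensional spaces, $\mathcal H$ is reflexive and separable. Since $\|x\|\le\|x\|_{\ell_1}$, the balls $B_R$ are compact in $\mathcal H$, and $\mathcal N\le\mathcal N_1$.

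Let $(e_j)$ be the coordinate vectors. To draw $X$, choose block $m$ with probability $2^{-m}$, then a uniform element of $\{\pm e_j:j\in J_m\}$. Then **A2** holds. Since $\|X\|=1$, Pinsker's inequality gives, for $\xi\ll\mu$,
$$\rho(\mu,\xi)\le2\sup_A|\mu(A)-\xi(A)|\le\sqrt{2H(\xi\mid\mu)}.$$
So **A1** holds with $\lambda=1$.

*Proof of* (i). By dilation, $\mathcal N(r,B_R)=\mathcal N(r/R,B_1)$. This is nonincreasing in $r/R$, and is at least $2$ when $r/R$ is small. The ratio $x/\mathcal R(x)$ increases on $]0,1]$ and tends to $0$ at $0$. Hence $\mathcal M$ is strictly decreasing near $0$.

For large $m$ we have $K\le m$, $\gamma\ge1/m$ and $\mathcal R(\varepsilon_m)=R_1\sqrt{2m\log32}\le m$. The choice of $n_m$ then gives $\mathcal M(\varepsilon_m)\le n_m$.

*Proof of* (ii). Let $n=n_m$. At least half of the $2n^2$ atoms in block $m$ are unobserved, and each of these is at distance at least $1$ from the sample. Taking for $f$ in (2.1) the distance to the sample, we get $\rho(\mu,\mu_n)\ge2^{-m-1}\ge\varepsilon_m$.

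We next show that centers away from $0$ are suboptimal. For $y\in\mathcal H$, put $a_l=\max_{j\in J_l}|y_j|$. For $j\in J_l$,
$$\|\pm e_j-y\|\ge\sqrt{(1\mp y_j)^2+\|y\|^2-a_l^2}.$$
Averaging over the sign and using the convexity of $u\mapsto\sqrt{u^2+b}$ for $b\ge0$, we obtain
$$D(\mu,y)\ge\sum_{l\ge1}2^{-l}\sqrt{1+\|y\|^2-a_l^2}\ge1=D(\mu,0).$$
Thus $D_1^*(\mu)=1$. Moreover, some $l\in\{1,2\}$ has $a_l^2\le\|y\|^2/2$. So, if $\|y\|\ge s$ with $s\in[0,1]$,
$$D(\mu,y)-1\ge\frac14\Big(\sqrt{1+s^2/2}-1\Big)\ge\frac{s^2}{24}.\tag{A.5}$$

It remains to show that the empirical center stays away from $0$. Let $p$ be the proportion of observations in block $m$, and let $A$ be the event that no two of them use the same coordinate. Then
$$\mathbb P[A^c]\le\binom n2\frac{4^{-m}}{n^2}\le2^{-m-1},\qquad\text{so}\qquad\mathbb E[p\mathbf 1_A]\ge2^{-m-1}.$$
Let $z$ be $p/2$ times the sum of the observations in block $m$. On $A$, each of these observations is at distance $1-p/2$ from $z$. Every other observation is at distance $\sqrt{1+p^2/4}\le1+p^2/8$ from $z$. Hence, on $A$, any empirically optimal center $\hat y$ satisfies
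$$1-\|\hat y\|\le D(\mu_n,\hat y)\le D(\mu_n,z)\le1-\frac{3p^2}8.$$
By (A.5) with $s=3p^2/8$, we have $D(\mu,\hat y)-1\ge2^{-8}(p\mathbf 1_A)^4$. Jensen's inequality now gives
$$\mathbb ED(\mu,\hat y)-1\ge2^{-8}\,2^{-4m-4}=16^{-m-3}.\qquad\square$$

## REFERENCES

1. G. Biau, L. Devroye, and G. Lugosi, "On the Performance of Clustering in Hilbert Spaces", IEEE Trans. Inform. Theory **54**, 781–790 (2008).
2. S. G. Bobkov and F. Götze, "Exponential Integrability and Transportation Cost Related to Logarithmic Sobolev Inequalities", J. Funct. Anal. **163**, 1–28 (1999).
3. E. Boissard, "Simple Bounds for the Convergence of Empirical and Occupation Measures in 1-Wasserstein Distance", Electron. J. Probab. **16**, 2296–2333 (2011).
4. E. Boissard and T. Le Gouic, "On the Mean Speed of Convergence of Empirical and Occupation Measures in Wasserstein Distance", Ann. Inst. H. Poincaré Probab. Statist. **50**, 539–563 (2014).
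5. F. Bolley, "Quantitative Concentration Inequalities on Sample Path Space for Mean Field Interaction", ESAIM Probab. Statist. **14**, 192–209 (2010).
6. F. Bolley, A. Guillin, and C. Villani, "Quantitative Concentration Inequalities for Empirical Measures on Non-Compact Spaces", Probab. Theory Rel. Fields **137**, 541–593 (2007).
7. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford Univ. Press, Oxford, 2013).
8. J. A. Cuesta and C. Matrán, "The Strong Law of Large Numbers for $k$-Means and Best Possible Nets of Banach Valued Random Variables", Probab. Theory Rel. Fields **78**, 523–534 (1988).
9. J. Dedecker, A. Fischer, and B. Michel, "Concentration of the Empirical Measure in Wasserstein Distance: Bounds Involving the Covering Dimension", arXiv:2601.11133 (2026).
10. H. Djellout, A. Guillin, and L. Wu, "Transportation Cost-Information Inequalities and Applications to Random Dynamical Systems and Diffusions", Ann. Probab. **32**, 2702–2732 (2004).
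11. R. M. Dudley, *Real Analysis and Probability* (Cambridge Univ. Press, Cambridge, 2002).
12. N. Gozlan and C. Léonard, "A Large Deviation Approach to Some Transportation Cost Inequalities", Probab. Theory Rel. Fields **139**, 235–283 (2007).
13. S. Graf, H. Luschgy, and G. Pagès, "Optimal Quantizers for Radon Random Vectors in a Banach Space", J. Approx. Theory **144**, 27–53 (2007).
14. J. Junné, "Quantitative $p$-Wasserstein Bounds for Empirical Measures on Manifolds: Expectation and Concentration", arXiv:2611.33034 (2026).
15. T. Laloë, "$L_1$-Quantization and Clustering in Banach Spaces", Math. Methods Statist. **19**, 136–150 (2010).
16. K. Marton, "A Simple Proof of the Blowing-Up Lemma", IEEE Trans. Inform. Theory **32**, 445–446 (1986).
17. D. Pollard, "Quantization and the Method of $k$-Means", IEEE Trans. Inform. Theory **28**, 199–205 (1982).
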